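\documentclass{IEEEtran}

\usepackage{amsmath, amssymb, amsthm, paralist}

\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\Eval}{\mathsf{Eval}}
\DeclareMathOperator{\spn}{span}
\newcommand{\parname}[1]{\noindent \textbf{#1}:}

\title{A Dichotomy for ILP Modulo Data with\\ Linear Equations and Bounded Arity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  An ILP Modulo Data query selects rows from large tables, subject to
  arithmetic constraints. We determine which queries scale with the
  data when the constraints are linear equations over the integers and
  the tables are concrete and of bounded arity. To this end, we define
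  the arithmetic width of a query. Evaluation is fixed-parameter
  tractable, with the query as parameter, for every class of bounded
  width. It is W[1]-hard for every recursively enumerable class of
  bounded arity and unbounded width. The coefficients are arbitrary,
  and the class need not be closed under any operation. This extends
  the theorem of Grohe, Schwentick, and Segoufin from ordinary joins to
  linear equations. For tables of permitted differences, bounded width
  means bounded treewidth and no long geodesic cycles. We also show
  that, if the arithmetic Kakeya conjecture holds, there is a tractable
  class on which the direct analogue of hypertree width is unbounded.
\end{abstract}

\section{Introduction}

Planning problems increasingly draw their choices from databases. A
solution picks rows from large tables, and the rows must jointly
satisfy arithmetic constraints. Manolios, Papavasileiou, and
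Riedewald~\cite{imd} introduced \emph{ILP Modulo Data} for such
problems. They decompose the existential fragment of their
logic~$\Delta$ into linear arithmetic and table membership, prove the
fragment NP-complete, and build a solver for it.

Their work is driven by the fact that queries are small and data is
large. NP-completeness says little in this regime. A query over $m$
tables of $N$ rows can be answered by trying $N^m$ combinations, and
the real question is for which queries the exponent can be kept
bounded. For ordinary joins of bounded arity, the answer is
treewidth~\cite{gss,grohe}. For joins with linear equations, recent
work provides algorithms based on tree decompositions~\cite{cspq}. To
our knowledge, no matching hardness result was known.

We answer the question for concrete tables of bounded arity joined by
linear equations. When the tables of a query are split into two groups,
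the groups interact only through certain linear combinations of their
columns. The \emph{arithmetic width} measures how many values these
combinations can take, as a power of $N$, along the best recursive
splitting. We evaluate a query of width $w$ in time $O(N+N^{2w})$, up
to a polynomial in the bit length and a factor depending on the query.
Our main result is the converse. Every recursively enumerable class of
bounded arity and unbounded width is W[1]-hard. Unless
$\mathrm{FPT}=\mathrm{W}[1]$, our procedure is therefore
fixed-parameter tractable on every such class on which any procedure is.

Two obstacles separate this result from the one for ordinary joins.
First, a dense system of equations mixes the values that pass through
it, with coefficients that a reduction cannot choose. We show that, on
suitable finite alphabets, there are only boundedly many ways of
mixing, so that one can be used to undo another. Second, a query can be
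hard even though every group of tables in some splitting communicates a
single number. We show that if there are enough possible values, many
independent messages can be carried while all tables stay small.

We give two applications. For constraints on differences along the
edges of a graph, the dichotomy becomes a simple graph-theoretic
criterion. For general equations, we show that the arithmetic Kakeya
conjecture yields a tractable class that the direct analogue of
hypertree width fails to recognize. Inequalities between different
tables and symbolic table entries are outside our classification.

\vspace{4pt}
\parname{Paper Structure} Section~\ref{sec:motivation} illustrates what
makes arithmetic queries easy or hard. Section~\ref{sec:width} defines
the width, and Section~\ref{sec:procedure} gives the decision
procedure. Section~\ref{sec:hard} proves the dichotomy. The
applications are in Section~\ref{sec:applications}.
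Sections~\ref{sec:related} and~\ref{sec:conclusions} cover earlier work
and open problems.

\section{Motivating Example}
\label{sec:motivation}

A treasurer schedules one transaction in each of $m$ periods. Table
$D_i$ lists $N$ candidate cash flows for period $i$, and the flows must
add up to a target:
\begin{equation}
  x_1\in D_1,\ \ldots,\ x_m\in D_m,\qquad x_1+\cdots+x_m=b.
  \label{eq:sum}
\end{equation}
This is the $m$-SUM problem, which is W[1]-hard~\cite{df}. Now suppose
that auditors supply, for every third period, a table of $N$ permitted
balances. The query has grown, but it has become easy. At any time, the
balance is determined by the last audited balance and at most two
transactions. It takes at most $N^3$ values, and dynamic programming
applies. In both queries, the past affects the future through one
number. They differ in how many values this number can take.

Tables can also restrict a number indirectly. Suppose that $s$, $s+t$,
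and $s+2t$ each take at most $N$ values. Any two of them determine $t$,
so $t$ takes at most $N^2$ values. The third looks redundant, yet Katz
and Tao~\cite{kt} proved that it lowers the bound to $N^{11/6}$. Such
savings multiply when the pattern is nested. We therefore define the
width by the true number of values.

\section{Linear Queries and Their Width}
\label{sec:width}

\begin{definition}[Linear Query]
  A \emph{linear query} $Q$ consists of positive integers
  $r_1,\ldots,r_m$ and integer matrices $A$ and $B$, where $A$ has
  $n=\sum_i r_i$ columns. Its \emph{arity} is $r=\max_i r_i$. The
  \emph{data} consists of finite tables $D_i\subseteq\Z^{r_i}$ and an
  integer vector $b$. An \emph{answer} is a vector
  $x=(x_1,\ldots,x_m)$ such that $x_i\in D_i$ for all $i$, and
  $Ax+Bp=b$ for some integer vector $p$.
\end{definition}

These are the decomposed formulas of~\cite{imd} with concrete tables,
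unconditional membership, and a conjunction of equations as the
arithmetic part. As in $\Delta$, each membership constraint has its own
table. Conditions on a single row can be applied to the table in
advance, and the variables $p$ can express congruences.

For a class $\cC$ of queries, $\Eval(\cC)$ is the problem of deciding
whether a query $Q\in\cC$ has an answer on given data. Numbers are in
binary, and the parameter is the length of $Q$. The problem is
\emph{fixed-parameter tractable} (FPT) if it can be solved in time
$f(Q)$ times a fixed polynomial in the input length, for a computable
$f$. We write $[m]=\{1,\ldots,m\}$, refer to $i\in[m]$ as a table, and
call $x_i$ the row of $x$ in that table.

\subsection{Interfaces}

Let $L$ be the space of all $x\in\Q^n$ such that $Ax+Bp=0$ for some
rational $p$. For $S\subseteq[m]$, let $\bar S=[m]\setminus S$, and let
$L[S]$ consist of the vectors in $L$ whose rows in $S$ are zero.

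\begin{definition}[Interface]
  The \emph{interface} of $S$ is the quotient map
  $\sigma_S:L\to L/(L[S]+L[\bar S])$. Its rank is denoted by
  $\lambda(S)$.
\end{definition}

We use three elementary properties.
\begin{enumerate}
\item[(P1)] The value $\sigma_S(x)$ is determined by the rows of $x$ in
  $S$, and also by its rows in $\bar S$.
\item[(P2)] We have $\sigma_S(x)=0$ iff replacing the rows of $x$ in
  $S$ by zero gives a vector in $L$.
\item[(P3)] Let $V_S$ be the space of linear forms on $L$ spanned by
  the columns of the tables in $S$. Then
  $\lambda(S)=\dim(V_S\cap V_{\bar S})$. Hence $\lambda$ is symmetric
  and submodular, and
  $\lambda(S\setminus S')\le\lambda(S)+\lambda(S')$.
\end{enumerate}
The first two are immediate. The third holds because $V_S$ is the
annihilator of $L[S]$.

\subsection{Arithmetic Width}

For $F\subseteq L$, let $F_i=\{x_i \mid x\in F\}$.

\begin{definition}[Arithmetic Width]
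  \label{def:width}
  The \emph{exponent} $\rho(S)$ is the supremum of
  $\log|\sigma_S(F)|/\log N$ over all integers $N\ge2$ and all finite
  nonempty $F\subseteq L$ with $|F_i|\le N$ for every $i$.

  A \emph{plan} is a rooted binary tree whose leaves are the tables. We
  identify a node with the set of tables below it. The \emph{width} of
  a plan is the maximum of $\rho$ over its nodes, and its
  \emph{dimension} is the maximum of $\lambda$. The \emph{arithmetic
    width} of $Q$, or simply its width, is the least width of a plan.
\end{definition}

We say that a set $Z$ of tables \emph{covers} $S$ if $\sigma_S$
vanishes on $L[Z]$, that is, if the rows in $Z$ determine the
interface.

\begin{lemma}[Bounds on the Exponent]
  \label{lem:bounds}
  \hfill
  \begin{enumerate}
  \item[(a)] If $Z$ covers $S$, then $\rho(S)\le|Z|$.
  \item[(b)] If $u^1,\ldots,u^k\in L$ satisfy $\sigma_S(u^j)\ne0$, and
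    in each table at most one of them is nonzero, then $\rho(S)\ge k$.
  \item[(c)] $\lambda(S)\le r\rho(S)$.
  \end{enumerate}
\end{lemma}

\begin{proof}
  For (a), there are at most $N^{|Z|}$ choices of rows in $Z$. For (b),
  take the vectors $\sum_j z_j\beta^ju^j$ with $z\in[N]^k$. They have
  at most $N$ rows per table. For all but finitely many $\beta$, their
  $N^k$ interface values are distinct. For (c), take $\lambda(S)$
  vectors with independent interface values, and combine them with
  coefficients in $[M]$. This gives $M^{\lambda(S)}$ values and
  $O(M^r)$ rows per table. Let $M$ tend to infinity.
\end{proof}

Given any set of at least two tables, every plan has a \emph{balanced}
node, which contains between one third and two thirds of them. To find
it, descend to the heavier child until at most two thirds remain.

\begin{example}
  For Query~\eqref{eq:sum}, Lemma~\ref{lem:bounds} gives
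  $\rho(S)=\min(|S|,|\bar S|)$. The width is thus at least $m/3$ for
  $m\ge2$, although every plan has dimension $1$. The audited query has
  width at most $3$. For an ordinary join, $\lambda(S)$ counts the
  variables shared by $S$ and $\bar S$, and
  $\lambda(S)/r\le\rho(S)\le\lambda(S)$. For such queries of bounded
  arity, bounded width is the same as bounded treewidth.
\end{example}

\section{A Decision Procedure}
\label{sec:procedure}

The width bounds the number of interface values of complete answers.
Partial assignments can have many more values, so we cannot simply
evaluate a plan from the leaves up. Instead, we solve increasingly
precise roundings of the data. Each rounding supplies a short list of
candidate values for the next one.

\begin{theorem}
  \label{thm:algorithm}
  A linear query $Q$ of width $w$ can be evaluated in time
  $f(Q)\,(N+N^{2w})\,\ell^{O(1)}$, where $f$ is computable, $N$ bounds
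  the number of rows per table, and $\ell\ge2$ bounds the bit length of
  the numbers in the data. Within the same bound, we can count the
  answers and maximize a linear function of $x$ with $\ell$-bit
  coefficients. The procedure is not given $w$.
\end{theorem}

\begin{proof}
  \emph{Normalization.} If $Ax+Bp=b$ has no integer solution, we
  reject. Otherwise, we translate the tables by one solution, so that
  $b=0$. Let $\Lambda=L\cap\Z^n$, and let $\Lambda'\subseteq\Lambda$
  consist of the vectors for which $p$ can be chosen integral. There is
  an integer $q\ge1$, computable from $Q$, with
  $q\Lambda\subseteq\Lambda'$. Whether $x\in\Lambda$ lies in $\Lambda'$
  then depends only on $x\bmod q$. We branch over the suitable residues
  and filter the tables accordingly. It remains to find the vectors of
  $\Lambda$ with all rows in the tables. We call them solutions.

  \emph{Filtering.} Fix a plan. Suppose that each node $S$ has a list
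  containing $\sigma_S(x)$ for every solution $x$. We show how to
  remove all other entries. Call an assignment of rows to $S$
  \emph{consistent} if it extends to a vector in $L$. By (P1), it has
  an interface value. Let $S$ have children $S_1$ and $S_2$. Two
  consistent assignments to $S_1$ with the same value differ by a
  vector in $L[\bar S_1]\subseteq L[\bar S]$, and likewise for $S_2$.
  Hence the values at $S_1$ and $S_2$ determine, by linear algebra,
  whether the combined assignment is consistent and what its value is.

  We start from the consistent rows at the leaves. An upward pass over
  pairs of listed values finds the listed values that can be realized.
  A downward pass keeps those that extend to the root. What remains are
  exactly the values of solutions. Up to the cost of sorting and
  arithmetic, the time is linear in the tables and quadratic in the
  lists.

  \emph{Refinement.} Compute an integer $R\ge1$ such that every point
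  of $L$ is within distance $R$ of $\Lambda$ in the maximum norm. At
  \emph{level} $j$, replace $D_i$ by the set of integer rows within
  distance $2R$ of $2^{-j}D_i$. Each table then has at most
  $N'=(4R+1)^rN$ rows.

  Let $x$ be a solution at level $j$, and choose $x'\in\Lambda$ within
  distance $R$ of $x/2$. Each row $x'_i$ is within distance $R+R$ of
  $2^{-j-1}D_i$, so $x'$ is a solution at level $j+1$. Moreover,
  $x-2x'$ lies in the finite set $\Lambda_0=\Lambda\cap[-2R,2R]^n$.
  Thus, if $Y$ is the exact list for $S$ at level $j+1$, then
  $2Y+\sigma_S(\Lambda_0)$ contains the list at level $j$.

  At a level $j$ where $2^j$ exceeds the absolute values of all
  entries, every solution has norm at most $2R+1$, and we find the
  lists by enumeration. We then descend to level $0$, filtering at each
  level. Finally, we filter with the original tables, which are
  contained in those of level $0$. This last upward pass can also carry
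  counts or best objective values.

  For a plan of width $w$, no list exceeds $|\Lambda_0|(N')^w$ entries.
  The procedure is correct for every plan, so we run it on all plans in
  parallel and stop when one run finishes. Since $w\le m$, the factor
  depending on $Q$ has a computable bound.
\end{proof}

\section{Hardness of Unbounded Width}
\label{sec:hard}

We show that a query of large width can simulate a large grid of
equality constraints. Constants in $O(\cdot)$ may depend on the query
and on other objects fixed beforehand. They never depend on the
parameters $t$, $M$, and $P$ that tend to infinity.

\subsection{Gadgets and Grids}

\begin{definition}[Gadget]
  A \emph{gadget} with $a$ layers consists of finite sets
  $G_i\subseteq(\Q^{r_i})^a$ for $i\in[m]$, whose elements we again
  call rows. A \emph{solution} is a tuple $(x^1,\ldots,x^a)\in L^a$
  with $(x^1_i,\ldots,x^a_i)\in G_i$ for all $i$. A \emph{label} at
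  table $i$ is a function on $G_i$.
\end{definition}

The \emph{product} of two gadgets is formed table by table. Its
solutions are the pairs of solutions. Any condition on labels at the
same table can be enforced by deleting rows.

\begin{definition}[Grid]
  Let $g\ge2$. A \emph{$g$-grid of load $C$} consists of a gadget, an
  integer $K\ge2$, and a table for each vertex of the $g\times g$ grid
  graph. Each edge has two labels with values in $[K]$, one at the
  table of each endpoint. We require that
  \begin{inparaenum}[(a)]
  \item in every solution, the two labels of each edge agree,
  \item every assignment of values in $[K]$ to the edges occurs in some
    solution, and
  \item $|G_i|\le K^C$ for all $i\in[m]$.
  \end{inparaenum}
\end{definition}

In the \emph{Grid Tiling} problem, each vertex of the $g\times g$ grid
has a set of allowed pairs in $[\nu]^2$. We must choose one pair per
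vertex, so that horizontal neighbors agree in the first component and
vertical neighbors agree in the second.

\begin{fact}[Grid Tiling~{\cite[Chapter~14]{book}}]
  \label{fact:tiling}
  Grid Tiling is W[1]-hard with parameter $g$. Under the Exponential
  Time Hypothesis (ETH), for every $c$ there is a fixed $g$ for which
  it cannot be solved in time $O(\nu^c)$.
\end{fact}

\begin{lemma}[Reduction]
  \label{lem:reduction}
  Given a $g$-grid of load $C$ for $Q$, we can reduce $g\times g$ Grid
  Tiling to evaluating $Q$. The reduction takes time $\nu^{C+O(1)}$
  times a factor computable from $Q$ and the grid, where the constant
  in the exponent is absolute.
\end{lemma}

\begin{proof}
  Assume $\nu\ge2$, and take the product of $e=\lceil\log_K\nu\rceil$
  copies of the gadget. Tables have at most $(K\nu)^C$ rows, and labels
  range over $[K]^e$, in which we embed $[\nu]$. At each vertex,
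  require that for some allowed pair, all horizontal labels equal its
  first component and all vertical labels equal its second. The
  resulting gadget has a solution iff a tiling exists.

  It remains to merge the layers. Clear denominators, and write
  $L=\ker A'$ for an integer matrix $A'$. Choose an integer $\beta$
  exceeding $\|A'x\|_\infty$ for every $x$ assembled from single layers
  of rows of the original gadget. Replace each row $(y^1,y^2,\ldots)$
  by $\sum_s\beta^sy^s$. By the choice of $\beta$, we have
  $A'\sum_s\beta^sx^s=0$ iff $A'x^s=0$ for all $s$. Finally, multiply
  all rows by the integer $q$ from the proof of
  Theorem~\ref{thm:algorithm}, and set $b=0$. Entries have
  $O(\log\nu)$ bits.
\end{proof}

The load must not grow with $g$, and it constrains every table,
including those that carry no label. We obtain load $17r$ in two
different ways, depending on whether the query has a plan of small
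dimension.

\subsection{Large Dimension}

For each table $i$, consider the $2r$ linear forms
$x\mapsto\sum_{j\le r_i}s^{j-1}x_{i,j}$ on $L$, for $s\in[2r]$. We call
them the \emph{ports} of the table, and regard them as distinct even if
they coincide as forms. By the Vandermonde determinant, any $r$ of them
span $V_{\{i\}}$. Let $E$ be the set of all ports, and let
\[
  \mu(X)=\dim\bigl(\spn X\cap\spn(E\setminus X)\bigr).
\]
This is the connectivity function of the matroid represented by the
ports. A set $W\subseteq E$ is \emph{well-linked} if
$\mu(X)\ge\min(|W\cap X|,|W\setminus X|)$ for all $X\subseteq E$.

\begin{fact}[Well-Linked Sets~\cite{os}]
  \label{fact:os}
  Let $\mu$ be an integer-valued symmetric submodular function on the
  subsets of $E$, with $|E|\ge2$, $\mu(\emptyset)=0$, and
  $\mu(\{e\})\le1$ for all $e$. If there is no well-linked set of size
  $w$, then there is a tree with leaf set $E$ and inner degrees three,
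  in which every edge separates a set $X$ with $\mu(X)\le w$ from its
  complement.
\end{fact}

\begin{fact}[Tutte's Linking Theorem~\cite{tutte}]
  \label{fact:tutte}
  Let $X$ and $Y$ be disjoint sets in a matroid on $E$ with
  connectivity function $\mu$. If $\mu(X')\ge k$ whenever
  $X\subseteq X'\subseteq E\setminus Y$, then $X$ has connectivity at
  least $k$ in some minor with ground set $X\cup Y$.
\end{fact}

\begin{lemma}[Ports]
  \label{lem:ports}
  If $Q$ has no plan of dimension at most $3w$, then it has a
  well-linked set of $w$ ports.
\end{lemma}

\begin{proof}
  The hypothesis implies $m\ge2$. Suppose there is no such set, and
  take the tree of Fact~\ref{fact:os}. Assign each table to an inner
  node at which each of the three branches contains at most $r$ of its
  ports. Such a node is found by repeatedly moving into a branch with
  more than $r$ of them. Root the tree at a leaf, and let $S_v$ be the
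  set of tables assigned to $v$ or below it. Each table in $S_v$ has at
  least $r$ ports below $v$. Each other table has at least $r$ ports
  elsewhere. By (P3), $\lambda(S_v)\le w$.

  Let $X$ be a set of tables assigned to $v$ itself, and let
  $W_1,W_2,W_3$ be the spans of the three branches at $v$. A form
  $f\in V_X$ lies in the sum of any two of these spaces. Write
  $f=f_1+f_2$ with $f_1\in W_1$ and $f_2\in W_2$. Then
  $f_1\in W_1\cap(W_2+W_3)$ and $f_2\in W_2\cap(W_1+W_3)$. Both
  intersections have dimension at most $w$, so
  $\lambda(X)\le\dim V_X\le2w$.

  Build a plan from the bottom up. At $v$, merge the plans of the
  children, ignoring empty ones, and then add the tables assigned to
  $v$ one at a time. Every node has the form $X$ or $S_v\setminus X$
  with $X$ as above. By (P3), the dimension is at most $3w$, a
  contradiction.
\end{proof}

Fact~\ref{fact:tutte} will connect $k$ ports to $k$ others by an
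invertible matrix that we do not control. The next lemma reduces these
matrices to finitely many types.

\begin{lemma}[Small Alphabets]
  \label{lem:alphabet}
  For every $k$ there is a number $K_0$ with the following property.
  For every $H\in\Q^{k\times k}$, there are sets
  $\Sigma\subseteq\Gamma\subseteq\Q$ with $H\Sigma^k\subseteq\Gamma^k$,
  $|\Sigma|\ge2$, and $|\Gamma|\le\min(|\Sigma|^2,K_0)$.
\end{lemma}

\begin{proof}
  Let $\Sigma_0=\{0,1\}$. Obtain $\Sigma_{s+1}$ from $\Sigma_s$ by
  adding all coordinates of vectors in $H\Sigma_s^k$. Each element of
  $\Sigma_s$ is a polynomial in the entries of $H$, of degree at most
  $s$, with nonnegative integer coefficients summing to at most $k^s$.
  Therefore
  \[
    |\Sigma_s|\le(k^s+1)^{(s+1)^{k^2}}.
  \]
  For some $s$ depending only on $k$, this is less than $K_0=2^{2^s}$.
  Hence $|\Sigma_{j+1}|\le|\Sigma_j|^2$ for some $j<s$. Take
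  $\Sigma=\Sigma_j$ and $\Gamma=\Sigma_{j+1}$.
\end{proof}

A \emph{type} is an injection $\phi:[K]^k\to[K']^k$, where
$2\le K\le K'\le\min(K^2,K_0)$. The number of types depends only on
$k$.

\begin{lemma}[Channels]
  \label{lem:channel}
  Let $X$ and $Y$ be disjoint ordered $k$-subsets of a well-linked set.
  There is a type $\phi$ such that, for all large $t$, there is a
  gadget with $O(K^{4rt})$ rows per table and the following labels. The
  table of each port $X_j$ has an input label in $[K]^t$, and the table
  of each port $Y_j$ has an output label in $[K']^t$. Every choice of
  inputs occurs in a solution. In every solution, the outputs arise by
  applying $\phi$ to the inputs in each of the $t$ positions.
\end{lemma}

\begin{proof}
  Apply Fact~\ref{fact:tutte}, and let $L'\subseteq L$ be the subspace
  on which the contracted ports vanish. On $L'$, the tuples $X$ and $Y$
  are bases of the same space of forms. Thus $Y(x)=H\,X(x)$ for all
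  $x\in L'$ and some invertible $H$. There is also a linear map
  $\iota:\Q^k\to L'$ with $X(\iota(\xi))=\xi$. Take $\Sigma$ and
  $\Gamma$ from Lemma~\ref{lem:alphabet}. Numbering their elements
  turns $H:\Sigma^k\to\Gamma^k$ into a type $\phi$.

  Choose a prime $P$ with $|\Gamma|^{2t}<P\le2|\Gamma|^{2t}$. For large
  $t$, the entries of $H$ and the elements of $\Gamma$ have residues
  modulo $P$, and the latter are distinct. A random linear map
  $h:\F_P^t\to\F_P$ identifies two distinct vectors with probability
  $1/P$. Hence some such $h$ is injective on $\Gamma^t$.

  Let table $i$ consist of the rows $\iota(\xi)_i$ for
  $\xi\in\{0,\ldots,P-1\}^k$. Their entries have bounded denominators
  and absolute value $O(P)$, so there are $O(P^r)=O(K^{4rt})$ rows.
  Each port depends on one row only. Thus the contracted ports vanish
  in every solution, and all solutions lie in $L'$.

  Keep only the rows in which each port $X_j$ is congruent to some
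  $h(\alpha_j)$ with $\alpha_j\in\Sigma^t$, and each port $Y_j$ is
  congruent to some $h(\gamma_j)$ with $\gamma_j\in\Gamma^t$. These
  unique words are the labels. In a solution,
  \[
    h(\gamma_j)=\textstyle\sum_lH_{jl}\,h(\alpha_l)
    =h\bigl(\sum_lH_{jl}\,\alpha_l\bigr).
  \]
  Injectivity gives $\gamma_j=\sum_lH_{jl}\alpha_l$, as required. Given
  any inputs, $\iota(h(\alpha_1),\ldots,h(\alpha_k))$ is a solution
  with those inputs.
\end{proof}

\begin{lemma}[Grids from Large Dimension]
  \label{lem:large}
  For every $g\ge2$ there is a $d\ge1$ such that every query of arity
  $r$ with no plan of dimension at most $d$ has a $g$-grid of load
  $17r$.
\end{lemma}

\begin{proof}
  Let $k=g^2$. By Lemma~\ref{lem:ports}, choosing $d$ large gives a
  well-linked set $W$ of any desired size. Order $W$ and fix a
  $k$-subset $Y$. Color each $k$-subset $X$ of $W\setminus Y$ by the
  type that Lemma~\ref{lem:channel} gives for $X$ and $Y$. By Ramsey's
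  theorem, if $W$ is large in terms of $g$, there are ports
  $w_1<\cdots<w_{k+g}$ whose $k$-subsets all have the same type $\phi$.
  Put $X^e=(w_{1+e},\ldots,w_{k+e})$.

  For $e\in\{1,g\}$, take the product of the channels from $X^0$ and
  from $X^e$ to $Y$. Require the two outputs at each $Y_j$ to agree.
  Both channels apply the same injection $\phi$, so this holds exactly
  when their inputs agree. We obtain, for each $j\in[k]$, equal labels
  at the tables of $w_j$ and $w_{j+e}$. These $k$ common values can be
  chosen freely in $[K]^t$.

  Take the product of the gadgets for $e=1$ and $e=g$. Number the grid
  vertices row by row, and place vertex $j$ at the table of $w_j$.
  Every edge has the form $\{j,j+1\}$ or $\{j,j+g\}$ and receives its
  own pair of labels. We used four channels, so tables have
  $O(K^{16rt})$ rows. This is at most $(K^t)^{17r}$ for large $t$.
\end{proof}

\subsection{Small Dimension and Large Exponent}

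We now fix a set $U$ of tables with $\lambda(U)\le d$, where $d\ge1$,
and write $\sigma=\sigma_U$ and $d_1=d+1$. A large exponent $\rho(U)$
says only that some small tables produce many interface values. We
first arrange these values on a line. We then find many tables that can
each determine the position on such a line, up to a small error.

For $T\subseteq U$ and a subspace $L'\subseteq L$, define $\rho_T(L')$
like $\rho(U)$, but with $F\subseteq L'$ and with $|F_i|\le N$ required
only for $i\notin T$. By (P1), the rows outside $T$ determine $\sigma$.
Hence $\rho_T(L')$ is finite, and it depends only on the projection of
$L'$ to the tables outside $T$.

\begin{lemma}[Lines]
  \label{lem:line}
  Let $0<c<\rho_T(L')$, let $y$ be a linear form on $L$, and put
  $\psi=(\sigma,y)$. There is a vector $v\in L'$ with $\sigma(v)\ne0$
  such that, for all large $M$, there are $x(0),\ldots,x(M-1)\in L'$
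  with $\psi(x(z))=z\,\psi(v)$. These vectors have $O(M^r)$ distinct
  rows in each table, and $O(M^{2d_1^2/c})$ in each table outside $T$.
\end{lemma}

\begin{proof}
  Choose $N\ge2$ and a finite $F\subseteq L'$ such that $\sigma$ is
  injective on $F$, $|F|>N^c$, and $|F_i|\le N$ for $i\notin T$. Put
  $\eta=|F|^{-1/d_1}$ and $F'=F$. While some proper affine subspace of
  the affine hull of $\psi(F')$ contains more than $\eta|F'|$ of the
  images, restrict $F'$ to that subspace. After $s$ steps, with
  $1\le s\le d_1$, more than $\eta^s|F|\ge1$ points remain. Each step
  lowers the dimension of the hull, which starts at most $d_1$. The
  process thus stops with a hull of some dimension $j\ge1$.

  Translate $F'$ so that it contains $0$. Choose a basis
  $v_1,v_2,\ldots$ of its span such that $\sigma(v_1)\ne0$, the values
  $\psi(v_1),\ldots,\psi(v_j)$ are independent, and $\psi$ vanishes on
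  the other basis vectors. Scale the basis so that $F'$ has integer
  coordinates, and put $v=v_1$. Let $\pi$ denote the first $j$
  coordinates.

  Let $P\in[M,2M]$ be prime. For large $M$, every subset of $\pi(F')$
  that affinely spans $\Q^j$ also affinely spans $\F_P^j$. Hence every
  affine hyperplane of $\F_P^j$ contains the images of at most
  $\eta|F'|$ elements. Let $t$ be least with $P^{d_1}\eta^{t/2}<1$, and
  let $X_1,\ldots,X_t$ be independent and uniform in $F'$. For
  $\theta\in\F_P^t$, put $Y_\theta=\sum_s\theta_s\pi(X_s)\in\F_P^j$.
  For nonzero $\xi\in\F_P^j$, averaging over $\theta$ gives
  \begin{align*}
    \mathbb{E}_\theta\bigl|\mathbb{E}\,
    \omega^{\xi\cdot Y_\theta}\bigr|^2
    &=\Pr[\xi\cdot\pi(X)=\xi\cdot\pi(X')]^t\le\eta^t.
  \end{align*}
  Here $\omega$ is a primitive $P$-th root of unity, and $X,X'$ are
  independent and uniform in $F'$. Thus, for some $\theta$, the
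  absolute values of the nontrivial Fourier coefficients of $Y_\theta$
  sum to at most $P^j\eta^{t/2}<1$. By Fourier inversion, $Y_\theta$
  takes every value in $\F_P^j$.

  For each $0\le z<M$, choose $X_1,\ldots,X_t$ with
  $Y_\theta=(z,0,\ldots,0)$. Obtain $x(z)$ by reducing all basis
  coordinates of $\sum_s\theta_sX_s$ into $\{0,\ldots,P-1\}$. Then
  $x(z)\in L'$ and $\psi(x(z))=z\,\psi(v)$.

  After clearing a fixed denominator, each row $x(z)_i$ is an integer
  vector with entries $O(P)$. This gives $O(P^r)$ rows. Modulo $P$, the
  row is determined by the $i$-th rows of $X_1,\ldots,X_t$, and each
  residue has $O(1)$ lifts in this range. For $i\notin T$, there are
  therefore $O(N^t)$ rows. Finally, $t\le1+2d_1^2\log P/(c\log N)$, so
  $N^t\le N P^{2d_1^2/c}$.
\end{proof}

The rows of the vectors $x(z)$ may also combine into unintended
solutions. Condition (b) below controls all of them.

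\begin{definition}[Reader]
  An \emph{$\varepsilon$-reader} in $T\subseteq U$ consists of a column
  $y$ of a table in $T$, a nonzero \emph{direction} $u\in\sigma(L)$,
  and, for all large $M$, vectors $x(0),\ldots,x(M-1)\in L$ with
  $y(x(z))=z$ and $\sigma(x(z))=zu$. The one-layer gadget formed by
  their rows must satisfy the following.
  \begin{enumerate}
  \item[(a)] Tables in $T$ have $O(M^r)$ rows, and all other tables
    have $O(M^\varepsilon)$ rows.
  \item[(b)] As $x$ ranges over all solutions, the \emph{error}
    $\sigma(x)-y(x)u$ takes $O(M^\varepsilon)$ values.
  \end{enumerate}
\end{definition}

\begin{lemma}[Many Readers]
  \label{lem:readers}
  Let $k\ge1$, $0<\varepsilon<1$, and $\gamma=8d_1^2/\varepsilon$. If
  $\rho(U)\ge\gamma^{2k^2d}$, then $U$ has $k$ disjoint subsets that
  each contain an $\varepsilon$-reader.
\end{lemma}

\begin{proof}
  \emph{Choosing the subsets.} For $Z\subseteq U$, let
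  $f(Z)=1+\rho_\emptyset(L[Z])$. This function is nonincreasing, and
  $f(U)=1$. We also have $f(Z)\le f(Z\cup\{i\})+1$. Indeed, split a set
  $F\subseteq L[Z]$ into at most $N$ parts according to the row in
  table $i$. Subtracting from each part one of its elements moves the
  part into $L[Z\cup\{i\}]$. This changes neither its numbers of rows
  nor its number of interface values.

  Define the \emph{influence} of $T\subseteq U$ by
  \[
    I(T)=\max_{Z\subseteq U}\ \log_2\frac{f(Z)}{f(Z\cup T)}.
  \]
  Adding two sets to $Z$ in succession shows that
  $I(T\cup T')\le I(T)+I(T')$. Single tables have influence at most
  $1$. With $\tau=kd\log_2\gamma\ge1$, we have $I(U)\ge2k\tau$.

  We need disjoint sets of large influence and small rank $\lambda$. At
  this point we use a plan: \emph{for the rest of this subsection,
    including the statement of this lemma, $U$ is a node of a plan of
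    dimension at most $d$.} Choose nodes $S_1,\ldots,S_k\subseteq U$ in
  turn. Let $S_j$ be a lowest node for which
  \[
    T_j=S_j\setminus(S_1\cup\cdots\cup S_{j-1})
  \]
  has influence at least $\tau$. By minimality and subadditivity,
  $I(T_j)\le2\tau$. After $j<k$ choices, the unused part of $U$ thus
  has influence at least $2(k-j)\tau$, so the next choice is possible.
  The sets $T_j$ are disjoint, and $\lambda(T_j)\le kd$ by (P3).

  \emph{Choosing the column.} Fix $T=T_j$ and a set $Z$ that attains
  $I(T)$. Pass from $L[Z]$ to $L[Z\cup T]$ by setting the columns of
  $T$ to zero one at a time. The quantity $1+\rho_T$ starts at no less
  than $f(Z)$ and ends at $f(Z\cup T)$. It therefore drops by a factor
  of at least $2^\tau=\gamma^{kd}$.

  Project these subspaces to the tables outside $T$. If $x\in L[Z]$ and
  $\sigma_T(x)=0$, then by (P2) the projection of $x$ lies in the last
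  projected space. That space thus has codimension at most
  $\lambda(T)\le kd$ in the first. So the projection, and with it
  $\rho_T$, changes in at most $kd$ steps. Some step therefore passes
  from a space $L'$ to $L''=L'\cap\ker y$, where $y$ is a column of
  $T$, such that $\beta=\rho_T(L'')$ satisfies
  \[
    1+\rho_T(L')\ge\gamma(1+\beta).
  \]

  \emph{Building the reader.} Apply Lemma~\ref{lem:line} to $L'$ and
  $y$ with $c=\gamma(1+\beta)/2<\rho_T(L')$. Outside $T$, the vectors
  $x(z)$ have $O(M^\delta)$ rows per table, where
  $\delta=\varepsilon/(2+2\beta)$. If $y(v)=0$, these vectors lie in
  $L''$ and have $M$ distinct interface values. This would give
  $M=O(M^{\delta\beta})$, which is impossible. So $y(v)\ne0$, and after
  rescaling we may assume $y(v)=1$. Put $u=\sigma(v)$. Condition (a)
  holds.

  Let $x$ be any solution of the gadget, and let $z=y(x)$. Then
  $z\in\{0,\ldots,M-1\}$. Also $x\in L'$, because $L'$ is defined by
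  the vanishing of columns. Hence $x-x(z)\in L''$. Taken over all
  solutions, these differences have $O(M^{2\delta})$ rows in each table
  outside $T$. Their interface values, which are the errors, thus
  number $O(M^{2\delta\beta})=O(M^\varepsilon)$.
\end{proof}

\begin{lemma}[Grids from Large Exponent]
  \label{lem:small}
  For all $g\ge2$ and $d\ge1$ there is a $w$ such that every query of
  arity $r$ with a plan of dimension at most $d$ and width greater than
  $w$ has a $g$-grid of load $17r$.
\end{lemma}

\begin{proof}
  Let $\varepsilon=1/(2g^2d_1)$, and let $U$ be a node of the plan with
  $\rho(U)>w$. By Lemma~\ref{lem:readers}, choosing $w$ large gives any
  desired number of $\varepsilon$-readers in disjoint sets. Color each
  set of at most $d_1$ readers by whether their directions are linearly
  independent. The directions are nonzero and lie in a space of
  dimension at most $d$. Ramsey's theorem thus gives $2g^2d$ readers
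  and a number $j\in[d]$ such that any $j$ of their directions are
  independent and any $j+1$ are dependent. Give each grid vertex its
  own reader, and each edge $j-1$ further readers of its own.

  Fix an edge. Number the readers of its endpoints $0$ and $1$, and its
  other readers $2,\ldots,j$. Their directions satisfy
  $\sum_s\alpha_su_s=0$ with all $\alpha_s\ne0$. Take the product of
  their gadgets and append one layer. In a row $(a^0,\ldots,a^j)$ of
  table $i$, the new layer is $0$ if $i\in U$, and $\sum_s\alpha_sa^s$
  otherwise. This does not increase the number of rows.

  Consider a solution $(x^0,\ldots,x^j,x^*)$. The vector $x^*$ is zero
  in $U$ and agrees with $\sum_s\alpha_sx^s$ outside $U$. By (P1),
  $\sum_s\alpha_s\sigma(x^s)=0$. Write $\sigma(x^s)=z_su_s+e_s$, where
  $z_s$ is the value in the column of reader $s$ and $e_s$ is its
  error. Then
  \[
    \sum_{s=1}^j\alpha_s(z_s-z_0)u_s=-\sum_{s=0}^j\alpha_se_s.
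  \]
  Since $u_1,\ldots,u_j$ are independent, the errors determine
  $z_1-z_0$. This difference therefore lies in a fixed set $J$ of size
  $O(M^{d_1\varepsilon})=O(M^{1/8})$.

  Conversely, for each $z$, let every $x^s$ be the vector $x(z)$ of
  reader $s$. Then $\sum_s\alpha_sx^s$ has interface value zero. By
  (P2), the appended layer lies in $L$. We obtain a solution with
  $z_0=z_1=z$.

  For large $M$, greedily choose $K=\lfloor\sqrt M\rfloor$ numbers in
  $\{0,\ldots,M-1\}$ such that no difference of two distinct ones lies
  in $J$. Each choice excludes at most $2|J|+1$ numbers. Require $z_0$
  and $z_1$ to be among the chosen numbers, and use them as the labels
  of the edge. They now agree in every solution, and all $K$ values
  occur.

  Take the product over all edges. It has at most
  $2g^2d_1=1/\varepsilon$ reader gadgets as factors. Each table belongs
  to the set of at most one reader, and that reader is used for at most
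  four edges. Hence each table has $O(M^{4r+1})$ rows. This is at most
  $K^{17r}$ for large $M$.
\end{proof}

\subsection{The Dichotomy}

\begin{theorem}
  \label{thm:grid}
  For every $g\ge2$ there is a $w$ such that every linear query of
  arity $r$ and width greater than $w$ has a $g$-grid of load $17r$.
\end{theorem}

\begin{proof}
  Take $d$ from Lemma~\ref{lem:large}, and then $w$ from
  Lemma~\ref{lem:small}. If the query has no plan of dimension at most
  $d$, the first lemma applies. Otherwise, such a plan has width
  greater than $w$, and the second lemma applies.
\end{proof}

\begin{theorem}[Dichotomy]
  \label{thm:dichotomy}
  Let $\cC$ be a recursively enumerable class of linear queries of
  bounded arity. If $\cC$ has bounded arithmetic width, then
  $\Eval(\cC)$ is FPT. Otherwise, $\Eval(\cC)$ is W[1]-hard.
\end{theorem}

\begin{proof}
  The first claim follows from Theorem~\ref{thm:algorithm}. For the
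  second, let $r$ bound the arity. Given a $g\times g$ Grid Tiling
  instance, search through all pairs of a query in $\cC$ and a
  candidate $g$-grid of load $17r$. Each candidate is a finite object
  that can be checked by enumeration. By Theorem~\ref{thm:grid}, the
  search ends, after a time that depends only on $g$. Now apply
  Lemma~\ref{lem:reduction}. The exponent of this reduction does not
  depend on $g$, so Fact~\ref{fact:tiling} gives W[1]-hardness.
\end{proof}

The same argument applies to the data complexity of single queries.

\begin{corollary}
  Assume ETH. For all $r$ and $c$ there is a $w$ such that no fixed
  linear query of arity at most $r$ and width greater than $w$ can be
  evaluated in time $O(s^c)$ on data of length $s$.
\end{corollary}

\begin{proof}
  For a query with a $g$-grid of load $17r$, such an algorithm solves
  $g\times g$ Grid Tiling in time $O(\nu^{c'})$, where $c'$ depends
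  only on $r$ and $c$. Choose $g$ by Fact~\ref{fact:tiling}, and $w$ by
  Theorem~\ref{thm:grid}.
\end{proof}

\subsection{Discussion}

Unless $\mathrm{P}=\mathrm{NP}$, we cannot replace FPT by polynomial
time in Theorem~\ref{thm:dichotomy}. Given a graph, give each edge a
table with the six pairs of distinct colors in $\{0,1,2\}$. Require
columns that refer to the same vertex to be congruent modulo $3$. This
expresses $3$-colorability, yet $L=\Q^n$ and the width is $0$. All the
difficulty then lies in the query, and none in the size of the data.

\section{Applications}
\label{sec:applications}

\subsection{Tables of Differences}

In scheduling, a table often lists the permitted delays between two
events. For a connected graph $G$ with at least one edge, let $Q_G$ ask
for integers $p_v$ with $p_u-p_v\in D_{uv}$ for each edge $uv$,
oriented arbitrarily. This is a linear query of arity one. Its space
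$L$ consists of the edge differences of rational vertex potentials. A
cycle is \emph{geodesic} if distances along it equal distances in $G$.

\begin{fact}[Connected Treewidth~\cite{dm}]
  \label{fact:dm}
  Every graph has a tree decomposition whose bags induce connected
  subgraphs, with bag size bounded in terms of its treewidth and the
  length of its longest geodesic cycle.
\end{fact}

\begin{theorem}
  Let $\mathcal G$ be a recursively enumerable class of connected
  graphs. Evaluating $Q_G$ for $G\in\mathcal G$ is FPT if the treewidth
  and the lengths of geodesic cycles are bounded in $\mathcal G$.
  Otherwise, it is W[1]-hard.
\end{theorem}

\begin{proof}
  By Theorem~\ref{thm:dichotomy}, it suffices to show that the
  condition is equivalent to bounded width.

  Suppose that it holds, and take the decomposition of
  Fact~\ref{fact:dm}. Assign each edge to a bag containing its ends,
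  and build a plan from the bottom up. For each node $S$, some bag
  contains all vertices incident with both $S$ and $\bar S$. Let $Z$ be
  a spanning tree of that bag. A vector in $L[Z]$ has a potential that
  is zero on the bag. Setting this potential to zero at all ends of
  edges in $S$ erases the rows in $S$ and preserves the others. By
  (P2), $Z$ covers $S$, and Lemma~\ref{lem:bounds}(a) bounds the width.

  Conversely, take a plan of width at most $w$. By
  Lemma~\ref{lem:bounds}(c), its dimension is at most $w$. Since
  $\lambda$ is the connectivity function of the cycle matroid of $G$,
  this matroid has bounded branch-width. Hence $G$ has bounded
  treewidth~\cite{hm,rs}.

  Consider a geodesic cycle of length $\ell$, and a node $S$ containing
  $s\in[\ell/3,2\ell/3]$ of its edges. For a cycle vertex $v$ and
  $0\le j<\lfloor\ell/2\rfloor$, take the potential that is $1$ at
  distance more than $j$ from $v$, and $0$ elsewhere. For fixed $v$,
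  the resulting vectors have disjoint supports. Each is nonzero on
  exactly two cycle edges, which are mirror images about $v$. If
  exactly one of the two lies in $S$, call the pair \emph{split}.
  Erasing $S$ then violates the equation of the cycle, so the interface
  value is nonzero.

  For odd $\ell$, any two cycle edges are mirror images about some
  vertex. For even $\ell$, this holds for edges whose positions have
  different parities. If $S$ has $a$ even and $a'$ odd cycle edges,
  then $s\ell/2-2aa'$ such pairs are split. In both cases there are at
  least $s(\ell-s)/2\ge\ell^2/9$ split pairs. Some vertex accounts for
  at least $\ell/9$ of them. Lemma~\ref{lem:bounds}(b) gives
  $\ell\le9w$.
\end{proof}

\subsection{Covers and the Arithmetic Kakeya Conjecture}

For ordinary joins of bounded arity and for differences, bounded width
is always explained by small covers. Define the \emph{cover width} as
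in Definition~\ref{def:width}, with $\rho(S)$ replaced by the least
size of a set that covers $S$. This is the direct analogue of
generalized hypertree width. It is computable, and it bounds the
arithmetic width from above. One might expect it to characterize
tractability in general.

Call $\kappa\ge1$ \emph{admissible} if there is a finite set
$\mathcal R\subseteq\Q$ with the following property. On any finite set
of pairs $(s,t)\in\Q^2$, if $s+at$ takes at most $N$ values for each
$a\in\mathcal R$, then $t$ takes at most $N^\kappa$ values. Katz and
Tao~\cite{kt} proved that $7/4$ is admissible. Their \emph{arithmetic
  Kakeya conjecture} states that every $\kappa>1$ is admissible. This
is Conjecture~3 of~\cite{gr} after a linear change of coordinates.

\begin{theorem}
  \label{thm:kakeya}
  If $\kappa$ is admissible and $h\ge2$, there is a query of arity one
  with arithmetic width at most $2\kappa^h$ and cover width at least
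  $2^{h-1}$. In particular, if the arithmetic Kakeya conjecture holds,
  there is a class $\cC$ of arity one and unbounded cover width for
  which $\Eval(\cC)$ is FPT.
\end{theorem}

\begin{proof}
  Enlarge $\mathcal R$ so that $k=|\mathcal R|\ge2^h$. Take two
  complete $k$-ary trees of height $h$. Each vertex $v$ has a variable
  $t_v$, and each inner vertex also has a variable $s_v$. The children
  of $v$ are indexed by $a\in\mathcal R$, and the $t$-variable of child
  $a$ equals $s_v+at_v$. The two roots have equal $t$-variables. The
  variables of the leaves range over tables, and the others are
  auxiliary. Clearing denominators gives a linear query.

  Join the roots by an edge, and regard $t_v$ as the value of the edge
  above $v$. At each inner vertex, the values of the incident edges are
  pairwise independent linear forms in $(s_v,t_v)$. By induction, the
  value of an edge is a linear function of the leaves on either side of
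  it.

  \emph{Arithmetic width.} By admissibility and induction, $t_v$ takes
  at most $N^{\kappa^j}$ values at height $j$. Two children determine
  $(s_v,t_v)$, so this pair takes at most $N^{2\kappa^h}$ values. Form
  a plan by merging the children of each vertex one at a time, and
  finally the two trees. If $S$ is a union of subtrees of children of
  $v$, then $\sigma_S$ vanishes when $s_v=t_v=0$, by (P2). Thus
  $(s_v,t_v)$ determines $\sigma_S$, and the width is at most
  $2\kappa^h$.

  \emph{Cover width.} Let $Z$ be a set of fewer than $2^{h-1}$ leaves.
  We claim that in a subtree of height $j$ with fewer than $2^j$ leaves
  in $Z$, any value at the top extends to an assignment that is zero on
  $Z$. This is clear for $j=0$. For $j>0$, at most one child subtree
  has $2^{j-1}$ or more leaves in $Z$. Choose $s_v$ to give that child
  the value zero, set its subtree to zero, and apply induction to the
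  other children.

  Call the $2k$ subtrees of height $h-1$ \emph{blocks}. Fewer than a
  quarter of them meet $Z$. Let $S$ be a balanced node of any plan.
  Then there are leaves $i\in S$ and $i'\notin S$ whose blocks avoid
  $Z$. At each inner vertex of the path from $i$ to $i'$, select an
  edge off the path, taking the upward edge whenever it is off the
  path. Let $Z'$ consist of the leaves beyond the selected edges. On
  $L[Z']$, the selected edges are zero. Consecutive path edges are
  therefore proportional, and $x_i=\alpha x_{i'}$ for a constant
  $\alpha\ne0$.

  Assign nonzero values in these proportions along the path, and zero
  on and beyond the selected edges. Every other subtree hanging off the
  path is a block or avoids $Z$. By the claim, we obtain
  $x\in L[Z\cup Z']$ with $x_{i'}\ne0$. Erasing its rows in $S$ keeps
  $Z'$ zero but violates $x_i=\alpha x_{i'}$. By (P2),
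  $\sigma_S(x)\ne0$, so $Z$ does not cover $S$.

  For the last statement, take $\kappa=1+1/h$ for each $h$. All the
  resulting queries have width less than $6$, and
  Theorem~\ref{thm:algorithm} applies.
\end{proof}

Thus a proof that every tractable class of arity one has bounded cover
width would refute the arithmetic Kakeya conjecture. We do not claim
that the class in Theorem~\ref{thm:kakeya} is recursively enumerable;
the decision procedure does not need this. Taking $\kappa=7/4$ shows
unconditionally that the ratio of the two widths is unbounded.

\section{Related Work}
\label{sec:related}

Grohe, Schwentick, and Segoufin~\cite{gss} characterized the tractable
join structures of bounded arity by treewidth. Grohe~\cite{grohe}
extended this to queries that use a table several times, and
Marx~\cite{marx} characterized the FPT classes of hypergraphs of
unbounded arity under ETH. Our overall strategy of embedding a grid
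follows~\cite{gss,grohe}. Their grids come from graph minors, which do
not explain the hardness of Query~\eqref{eq:sum}. Cover width and
arithmetic width are modeled on hypertree width~\cite{gls} and
fractional hypertree width~\cite{gm}, respectively.

The closest work is that of Deeds, Merkl, and Suciu~\cite{cspq} on
sum-product queries with linear equations. They generalize worst-case
optimal joins and tree decompositions, and obtain upper bounds in terms
of three widths. Their framework also handles output variables and
general semirings. Theorem~\ref{thm:dichotomy} adds a necessary and
sufficient condition for the decision problem at bounded arity. Gokaj
and K\"unnemann~\cite{gk} show that $k$-SUM is complete, under
fine-grained reductions, for existential linear arithmetic sentences
over $k$ tables. This identifies a hardest query for each $k$, and it
includes inequalities.

In integer programming, Cunningham and Geelen~\cite{cg} use matroid
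branch-width to obtain pseudopolynomial algorithms. Del Pia's
projection-width~\cite{delpia} counts the partial sums that cross the
cuts of a given instance. Our width depends on the query alone, and
bounds the growth of such counts over all possible tables.

Several ingredients have precedents. Interfaces are the state spaces of
coding theory~\cite{ft}, and our filtering step is the algorithm of
Yannakakis~\cite{yannakakis}. The polynomial alphabets in
Lemma~\ref{lem:alphabet} are inspired by interference
alignment~\cite{cj,motahari}. Lemma~\ref{lem:line} adapts the tensor
powers and random projections with which Green and Ruzsa~\cite{gr}
relate different forms of the arithmetic Kakeya conjecture.

\section{Conclusions and Future Work}
\label{sec:conclusions}

Assuming $\mathrm{FPT}\ne\mathrm{W}[1]$, a recursively enumerable class
of linear queries of bounded arity is fixed-parameter tractable exactly
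when its arithmetic width is bounded. A single procedure handles all
the tractable classes, without computing the width.

The main questions left open are
\begin{inparaenum}[(a)]
\item whether the classification extends to inequalities between
  tables, to symbolic entries, and to unbounded arity,
\item whether arithmetic width is computable, or bounded on the same
  classes as some computable parameter, and
\item how fast the best exponent of the running time grows with the
  width, since our use of Ramsey's theorem gives only very slow growth.
\end{inparaenum}

\end{document}
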